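\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\MAIS}{\mathrm{MAIS}}
\newcommand{\sav}{\mathrm{sav}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Flag Structures and the Worst-Case Gap Between Linear Index Coding Savings and the MAIS Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum acyclic induced subgraph (MAIS) bound says that an index code for a side-information graph $G$ with $K$ vertices saves at most $K-\MAIS(G)$ transmissions. Interlinked cycle structures and their overlapping generalisation attain this bound with linear codes. On every graph, cycle codes come within a factor $O(\log K\log\log K)$ of it. In this paper, we show that no class of linear codes can remove the logarithmic loss. For vector linear codes of any fixed characteristic and arbitrary block length, we prove that the worst-case ratio between $K-\MAIS(G)$ and the best savings is $(\log K)^{1+o(1)}$. If the field may be chosen to suit the graph, we prove that the ratio is still $\Omega((\log K)^{1/3}/\log\log K)$. Both lower bounds come from explicit graphs, called flag structures, in which the MAIS has $o(K)$ vertices while the linear codes in question need $(1-o(1))K$ transmissions. Nonlinear codes are not covered.
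\end{abstract}

\section{Introduction and Background}
\label{sec1}
In a single unicast index coding problem \cite{BiK,YBJK}, a sender broadcasts a function of $K$ messages from a finite alphabet $\mathcal{A}$. The problem is described by a loopless directed graph $G$ on $K$ vertices, the side-information graph. Receiver $v$ has to recover $x_v$ from the broadcast and from the messages indexed by its out-neighborhood $N_G^+(v)$.

The length of a code with encoder $\mathcal{E}$ is $\log|\mathcal{E}(\mathcal{A}^K)|/\log|\mathcal{A}|$. Its \textit{savings} is $K$ minus its length. Let $\MAIS(G)$ be the largest order of an acyclic induced subgraph of $G$. No code is shorter than $\MAIS(G)$ \cite{YBJK}. So no code saves more than
\begin{align*}
\tau(G)=K-\MAIS(G),
\end{align*}
which is the size of a minimum feedback vertex set.

We call a code \textit{additive} if $\mathcal{A}$ is an abelian group and $\mathcal{E}$ is a homomorphism into an abelian group. The decoders are unrestricted. For a prime $p$, an additive code has \textit{characteristic $p$} if $p\mathcal{A}=0$. Scalar and vector linear codes over finite fields are additive, and so are linear codes over finite rings and modules. Let $\sav(G)$ be the supremum of the savings of all additive codes. Let $\sav_p(G)$ be the supremum over those of characteristic $p$. Neither quantity restricts the block length.

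\subsection{Interlinked Cycles and the MAIS Bound}
Each cycle of $G$ allows one transmission to be saved. By splitting the messages, cycle codes achieve the fractional cycle packing number $\nu^*(G)$ in every characteristic \cite{CASL,SAD}. Thus
\begin{align}
\label{chain}
\nu^*(G)\le\sav_p(G)\le\sav(G)\le\tau(G).
\end{align}
Seymour \cite{Sey} proved that every directed graph on $K$ vertices satisfies
\begin{align}
\label{sey}
\tau(G)\le O(\log K\log\log K)\,\nu^*(G).
\end{align}
He also showed that a logarithmic factor is needed in \eqref{sey}.

Cycles that overlap can save more than $\nu^*(G)$. Ong \cite{Ong} showed that linear codes save $\tau(G)$ whenever $\tau(G)\le2$. Thapa, Ong and Johnson \cite{ICC} introduced interlinked cycle (IC) structures, and Vaddi and Rajan \cite{OIC} introduced overlapping interlinked cycle (OIC) structures. In both cases, an XOR code on the structure has length equal to its MAIS. A general graph can then be coded by covering it with such structures.

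\subsection{Motivation for flag structures}
Each enlargement of the class of structures recovers some of the loss in \eqref{sey}. It is natural to ask how far this can go. Is there a class of linear codes which saves a constant fraction of $\tau(G)$ on every graph? The next two examples show why the familiar graphs do not decide this question.

\subsection*{Motivating Example I}
The bidirected pentagon has $\tau=3$, and its optimal savings is $5/2$ \cite{BKL}. So the MAIS bound is not always attained, but the loss here is only a factor $6/5$. Other graphs have a linear code length that exceeds $\MAIS(G)$ by a polynomial factor \cite{LuS}. This does not by itself bound the savings away from $\tau(G)$: if both lengths are $o(K)$, then the savings is $(1-o(1))\tau(G)$.

\subsection*{Motivating Example II}
Graphs without short cycles have small $\nu^*$, which is the source of the gap in \eqref{sey}. They need not have small savings. The $k$th strong power of the directed cycle of length $\ell$ has $\ell^k$ vertices and no cycle shorter than $\ell$. Yet it has a linear code of length $(\ell-1)^k$ \cite{GaR}. For large $k$, almost every transmission is saved.

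A negative answer therefore needs an obstruction that applies to all linear codes and is much stronger than the MAIS bound. Flag structures provide one.

\subsection{Contributions}
This paper makes the following contributions.
\begin{itemize}
\item For every prime $p$ and every $s\ge3$, we give a circulant graph with $\log K=O_p(s\log s)$, $\MAIS(G)\le K/s$ and $\sav_p(G)\le2K/s$ (Theorem~\ref{thcirc}).
\item For every large even $r$, we give a graph with $\log K=O(r^3\log^3r)$, $\MAIS(G)\le K/r$ and $\sav(G)\le4K/r$ (Theorem~\ref{thuni}). This one graph works for all fields and all block lengths.
\item We deduce that the worst-case value of $\tau/\sav_p$ is $(\log K)^{1+o(1)}$ for each fixed $p$, and that the worst-case value of $\tau/\sav$ is $(\log K)^{\Theta(1)}$ (Theorem~\ref{thgap}).
\end{itemize}
In particular, no covering by XOR-coded structures can improve the worst-case guarantee of fractional cycle covers by more than a factor $O((\log\log K)^2)$.

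Our bound on the savings (Theorem~\ref{thflag}) is related to the tensorised MAIS bound of Shanmugam, Asteris and Dimakis \cite{SAD}. The closest earlier work that we know is \cite{cut}, on the cut bound in undirected multiple-unicast networks. Its Section~9 obtains a logarithmic gap in fixed characteristic by attaching subspaces to nodes and testing a protocol on a family of inputs indexed by vectors. Theorem~\ref{thflag} uses the same kind of test, but the results of \cite{cut} do not concern feedback vertex sets. The graphs of Section~\ref{sec3} are shifted versions of the expanders of Chung \cite{Chu}.

The main new step is Section~\ref{sec4}, where the construction has to work over the integers. There we replace expansion by an operator inequality on a nilpotent group. Its proof is in the spirit of the angle estimates for root subgroups in \cite{EJZ}.

\section{Flag Structures}
\label{sec2}
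Let $R$ be $\Z$ or $\F_p$, and let $W=R^n$. Suppose that each vertex $v$ of $G$ is assigned submodules $S_v,W_v^0,W_v^1,\ldots,W_v^d$ of $W$, where $S_v$ is generated by $\sigma_v$ elements. We call $G$ a \textit{flag structure over $R$} if the following conditions hold.

\begin{condition}
\label{con1}
For every $v$, we have $W_v^0=0$ and $W_v^d=W$.
\end{condition}

\begin{condition}
\label{con2}
For every $v$ and every $0\le t<d$,
\begin{align*}
W_v^{t+1}\subseteq S_v+\bigcap_{u\in N_G^+(v)}W_u^t.
\end{align*}
An empty intersection is taken to be $W$.
\end{condition}

The \textit{weight} of the flag structure is $\frac1n\sum_v\sigma_v$.

\begin{example}
Take $n=1$. Put $S_v=W$ on a minimum feedback vertex set and $S_v=0$ elsewhere. List the vertices of this set first, and list every other vertex after all its out-neighbors. For the $j$th vertex, let $W_v^t=W$ if $t\ge j$, and $W_v^t=0$ otherwise. This is a flag structure of weight $\tau(G)$.
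\end{example}

\begin{example}
Let $G$ be the bidirected pentagon, with vertices $1,\ldots,5$ in cyclic order, and let $W=\Z^2$. Put $S_1=S_3=\Z(1,0)$, $S_2=S_4=\Z(0,1)$ and $S_5=\Z(1,1)$. Define $W_v^{t+1}$ by equality in Condition~\ref{con2}. Vertices $2$ and $3$ reach $W$ at $t=2$, vertices $1$ and $4$ at $t=3$, and vertex $5$ at $t=4$. The weight is $5/2$.
\end{example}

\begin{theorem}
\label{thflag}
Let $G$ be a flag structure over $R$ of weight $w$. If $R=\F_p$, then $\sav_p(G)\le w$. If $R=\Z$, then $\sav(G)\le w$.
\end{theorem}
\begin{proof}
Take an additive code, of characteristic $p$ if $R=\F_p$. The kernel $C\subseteq\mathcal{A}^K$ of its encoder is an $R$-module, and the savings of the code is $\log|C|/\log|\mathcal{A}|$. If $c\in C$ vanishes on $N_G^+(v)$, then receiver $v$ cannot distinguish $c$ from $0$. Hence $c_v=0$.

There are $|C|^n$ homomorphisms $\phi:W\to C$. For each $\phi$, record the symbol $\phi(y)_v$ for every vertex $v$ and each of the $\sigma_v$ generators $y$ of $S_v$. The record depends additively on $\phi$. We claim that it determines $\phi$.

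Suppose that all recorded symbols are zero. We show by induction on $t$ that $\phi(z)_v=0$ for all $v$ and all $z\in W_v^t$. This is clear for $t=0$. For $z\in W_v^{t+1}$, write $z=y+z'$, where $y\in S_v$ and $z'\in W_u^t$ for all $u\in N_G^+(v)$. By induction, $\phi(z')\in C$ vanishes on $N_G^+(v)$, so it vanishes at $v$. Also $\phi(y)_v=0$. This completes the induction, and taking $t=d$ gives $\phi=0$.

Therefore $|C|^n\le|\mathcal{A}|^{\sum_v\sigma_v}$, as required.
\end{proof}

It remains to construct flag structures that have both small weight and small MAIS.

\section{Circulant Flag Structures}
\label{sec3}
Let $q$ be a power of $p$, let $s\ge3$, and choose $\theta$ with $\F_q(\theta)=\F_{q^s}$. Define $G$ on the vertex set $\F_{q^s}^*$ by
\begin{align}
\label{circ}
N_G^+(v)=\left\{\frac{v\theta^2}{\theta-\mu}:\mu\in\F_q\right\}.
\end{align}
There are no loops, since $\theta$ has degree at least three over $\F_q$. The group $\F_{q^s}^*$ is cyclic, so $G$ is a circulant graph. We use the following estimate of Katz \cite{Kat}. For every nontrivial multiplicative character $\chi$ of $\F_{q^s}=\F_q(\theta)$,
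\begin{align}
\label{katz}
\Big|\sum_{\mu\in\F_q}\chi(\theta-\mu)\Big|\le(s-1)\sqrt q.
\end{align}

\begin{theorem}
\label{thcirc}
The graph defined by \eqref{circ} has $K=q^s-1$ vertices and satisfies
\begin{align*}
\sav_p(G)\le\frac{2K}{s},\qquad\MAIS(G)\le\frac{2sK}{\sqrt q}.
\end{align*}
If $q$ is the least power of $p$ with $q\ge4s^4$, then $\MAIS(G)\le K/s$ and $\log K\le s\log(4ps^4)$.
\end{theorem}
\begin{proof}
Regard $W=\F_{q^s}$ as a vector space over $\F_p$. Let $P_t$ be the $\F_q$-span of $1,\theta,\ldots,\theta^{t-1}$, with $P_0=0$. Put $S_v=vP_2$ and $W_v^t=vP_t$ for $0\le t\le s$. Condition~\ref{con1} holds, and so does Condition~\ref{con2} for $t=0$. For $t\ge1$, we have
\begin{align*}
vP_{t+1}=vP_2+v\theta^2P_{t-1}.
\end{align*}
If $u=v\theta^2/(\theta-\mu)$ is any out-neighbor of $v$, then
\begin{align*}
v\theta^2P_{t-1}=u(\theta-\mu)P_{t-1}\subseteq uP_t.
\end{align*}
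So $G$ is a flag structure over $\F_p$ of weight $2K/s$, and Theorem~\ref{thflag} gives the first inequality.

Let $M$ be the adjacency matrix of $G$ divided by $q$. The multiplicative characters form an orthogonal eigenbasis of $M$. By \eqref{katz}, the eigenvalue of each nontrivial character has modulus at most $\lambda=(s-1)/\sqrt q$.

Order an acyclic set of size $\ell\ge2$ so that all its edges point forward. Let $D_1$ and $D_2$ consist of its first and last $k=\lfloor\ell/2\rfloor$ vertices. No edge goes from $D_2$ to $D_1$. Hence
\begin{align*}
0=\langle\one_{D_2},M\one_{D_1}\rangle\ge k^2/K-\lambda k.
\end{align*}
Thus $\ell\le2\lambda K+1\le2sK/\sqrt q$. The last statement follows from $4s^4\le q<4ps^4$.
\end{proof}

\begin{example}
Take $q=2^{16}$ and $s=10$. The MAIS bound allows a code of length $0.08K$. However, every vector linear code in characteristic two has length at least $0.8K$. This includes every fractional cover by IC and OIC structures.
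\end{example}

\section{Unitriangular Flag Structures}
\label{sec4}
Theorem~\ref{thcirc} says nothing about a code of another characteristic, and the characteristic can change the optimal length greatly \cite{LuS}. In this section, we construct flag structures over $\Z$.

\subsection{Construction of the graph}
Fix an even integer $r\ge6$ and an integer $m\ge\log_2r$. Put
\begin{align*}
A=2^m,\quad B=2^{7m},\quad L=9m^5r^2B^3,\quad\eta=(2/3)^{m/2}.
\end{align*}
Let $\mathcal{U}$ be the group of $r\times r$ block upper triangular matrices with $m\times m$ integer blocks and identity blocks on the diagonal. Such a matrix has \textit{width at most $k$} if its block $(i,j)$ is zero whenever $j-i>k$.

For $1\le i<r$, let $e_i(a)$ be the identity matrix with the block $a$ inserted in position $(i,i+1)$. Then $e_i(a)e_i(b)=e_i(a+b)$. Also, $e_i(a)$ commutes with $e_j(b)$ when $|i-j|\ne1$. Let $J$ have identity blocks in all positions $(i,i+1)$ and zeros elsewhere. Define
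\begin{align}
\label{drift}
g=(I+J)^4=\big(e_{r-1}(I)\cdots e_2(I)e_1(I)\big)^4.
\end{align}

Next, define a random element of $\mathcal{U}$ by
\begin{align}
\label{move}
h=\prod_{i\text{ odd}}e_i(a_i)\prod_{i\text{ even}}e_i(b_i-b_i')\prod_{i\text{ odd}}e_i(a_i').
\end{align}
All entries of the blocks are independent. Those of $a_i,a_i'$ are uniform on $\{-A,\ldots,A\}$. Those of $b_i,b_i'$ are uniform on $\{0,\ldots,B-1\}$. Let $\mathcal{H}$ be the set of possible values of $h$. Each of the three products in \eqref{move} has width at most one, and so does its inverse. Hence $h$ and $h^{-1}$ have width at most three.

Let $\Omega$ be the set of $v\in\mathcal{U}$ in which, for all $i<j$, every entry of block $(i,j)$ has absolute value at most $L^{j-i}$. The graph $G_{r,m}$ has vertex set $\Omega$ and out-neighborhoods
\begin{align*}
N^+(v)=vg\mathcal{H}\cap\Omega.
\end{align*}
The matrix $g$ does not have width at most three, so $g\ne h^{-1}$ and there are no loops.

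\begin{theorem}
\label{thuni}
The graph $G=G_{r,m}$ has $K$ vertices, where $\log_2K\le14r^3m^3$. It satisfies
\begin{align*}
\sav(G)\le\frac{4K}{r},\qquad\MAIS(G)\le900\,r^4m^3\eta\,K.
\end{align*}
If $m=20\lceil\log_2r\rceil$ and $r$ is large enough, then $\MAIS(G)\le K/r$ and $\log K=O(r^3\log^3r)$.
\end{theorem}

The next two subsections prove Theorem~\ref{thuni}. The factor $g$ advances the flags faster than any $h$ can move them back, which makes the weight small. On the other hand, after averaging over $h$, the factor $g$ is almost invisible in operator norm. This makes the MAIS small.

\subsection{Bound on the savings}
\begin{lemma}
\label{lemflag}
The graph $G_{r,m}$ is a flag structure over $\Z$ of weight $4K/r$.
\end{lemma}
\begin{proof}
Let $W=\Z^{rm}$, viewed as column vectors with $r$ blocks. Let $\Lambda_t$ consist of the vectors supported on the last $t$ blocks, with $\Lambda_t=0$ for $t\le0$. Put $S_v=v\Lambda_4$ and $W_v^t=v\Lambda_t$ for $0\le t\le r$. Condition~\ref{con1} holds because $v$ is invertible over $\Z$. Each $S_v$ has $4m$ generators, so the weight is $4K/r$.

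We claim that
\begin{align}
\label{advance}
\Lambda_{t+1}\subseteq\Lambda_4+g\Lambda_{t-3}\qquad(0\le t<r).
\end{align}
This is clear for $t\le3$. Let $t\ge4$, and let $z$ be supported on block $r-t+4$. Then $z\in\Lambda_{t-3}$. The vector $J^4z$ is $z$ moved to block $r-t$, and $gz-J^4z\in\Lambda_t$. Hence $\Lambda_{t+1}\subseteq\Lambda_t+g\Lambda_{t-3}$, and \eqref{advance} follows by induction.

Now let $u=vgh$ be an out-neighbor of $v$. Since $h^{-1}$ has width at most three, we have $h^{-1}\Lambda_{t-3}\subseteq\Lambda_t$. Therefore $vg\Lambda_{t-3}\subseteq u\Lambda_t=W_u^t$. Multiplying \eqref{advance} by $v$ gives Condition~\ref{con2}.
\end{proof}

\subsection{Bound on acyclic induced subgraphs}
\begin{lemma}
\label{lembox}
We have $\log_2K\le14r^3m^3$ and $|\Omega\mathcal{H}|\le2K$.
\end{lemma}
\begin{proof}
An element of $\Omega$ has fewer than $r^2m^2/2$ free entries, and each takes at most $L^r$ values. Since $m\ge3$ and $m\ge\log_2r$, we have $\log_2L\le28m$. This gives the first bound.

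By \eqref{move}, all entries of $h\in\mathcal{H}$ have absolute value at most $3m^2B^3$. For $v\in\Omega$ and $i<j$, block $(i,j)$ of $vh$ is $v_{ij}$ plus at most three products $v_{ik}h_{kj}$ with $i\le k<j$. So its entries have absolute value at most
\begin{align*}
L^{j-i}+9m^3B^3L^{j-i-1}=\Big(1+\frac1{r^2m^2}\Big)L^{j-i}.
\end{align*}
Hence $|\Omega\mathcal{H}|\le(1+r^{-2}m^{-2})^{r^2m^2/2}K\le2K$.
\end{proof}

Let $\rho$ be the unitary representation of $\mathcal{U}$ on $\ell^2(\mathcal{U})$ given by $(\rho(u)f)(v)=f(vu)$. Put
\begin{align*}
T_i=\begin{cases}\E\,\rho(e_i(a_i)),&i\text{ odd},\\ \E\,\rho(e_i(b_i-b_i')),&i\text{ even}.\end{cases}
\end{align*}
Each $T_i$ is a self-adjoint contraction, and $T_i$ is positive semidefinite for even $i$. Operators $T_i$ with indices of the same parity commute. Writing $T_{\rm o}$ and $T_{\rm e}$ for the products over odd and even $i$, we see that
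\begin{align*}
T=\E\,\rho(h)=T_{\rm o}T_{\rm e}T_{\rm o}
\end{align*}
is a positive semidefinite contraction.

\begin{lemma}
\label{lemop}
The operator $\Delta=\rho(g)T-T$ has norm at most $16r\eta$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thuni}]
The bound on $K$ is in Lemma~\ref{lembox}. The bound on $\sav(G)$ follows from Lemma~\ref{lemflag} and Theorem~\ref{thflag}.

Let $D=\{v_1,\ldots,v_\ell\}$ be an acyclic set, ordered so that every edge inside $D$ goes from a smaller index to a larger one. The function $T\one_{\Omega\mathcal{H}}$ equals one on $\Omega$. Apply the Cauchy--Schwarz inequality to the positive semidefinite form defined by $T$. With Lemma~\ref{lembox}, this gives
\begin{align*}
\ell^2=\langle\one_D,T\one_{\Omega\mathcal{H}}\rangle^2\le2K\,\langle\one_D,T\one_D\rangle.
\end{align*}
The matrix of $T$ is symmetric and has nonnegative entries. Hence
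\begin{align}
\label{lower}
\sum_{k\le j}\langle\one_{v_j},T\one_{v_k}\rangle\ge\frac{\ell^2}{4K}.
\end{align}
On the other hand, $\langle\one_{v_j},\rho(g)T\one_{v_k}\rangle=\Pr(v_jgh=v_k)$. This is zero for $k\le j$, by the ordering of $D$. So the left side of \eqref{lower} equals
\begin{align}
\label{tri}
-\sum_{k\le j}\langle\one_{v_j},\Delta\one_{v_k}\rangle.
\end{align}

We bound \eqref{tri} by the classical dyadic decomposition of a triangle \cite{KwP}. The terms with $k=j$ contribute at most $\ell\|\Delta\|$. Group the pairs with $k<j$ by the highest binary digit in which $j-1$ and $k-1$ differ. There are at most $\lceil\log_2K\rceil$ groups. Each group is a union of rectangles $D'\times D''$ whose sides are pairwise disjoint subsets of $D$. Its contribution is at most
\begin{align*}
\|\Delta\|\sum\sqrt{|D'||D''|}\le\|\Delta\|\,\ell/2.
\end{align*}
Since $K\ge8$, the sum \eqref{tri} is at most $\ell\|\Delta\|\log_2K$. Combining this with \eqref{lower} and Lemmas~\ref{lembox} and~\ref{lemop} gives
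\begin{align*}
\ell/K\le4\|\Delta\|\log_2K\le896\,r^4m^3\eta.
\end{align*}
Finally, $m=20\lceil\log_2r\rceil$ gives $\eta\le r^{-5.8}$, which proves the last statement.
\end{proof}

\section{The Worst-Case Gap}
\label{sec5}
Consider the side-information graphs that have at most $K$ vertices and contain a cycle. Let $\Gamma_p(K)$ be the maximum of $\tau(G)/\sav_p(G)$ over these graphs, and let $\Gamma(K)$ be the maximum of $\tau(G)/\sav(G)$.

\begin{theorem}
\label{thgap}
There are absolute constants $c,c'>0$, and a constant $c_p>0$ for each prime $p$, such that for all sufficiently large $K$ (depending on $p$ in the first line),
\begin{align*}
c_p\,\frac{\log K}{\log\log K}&\le\Gamma_p(K)\le c'\log K\log\log K,\\
c\,\frac{(\log K)^{1/3}}{\log\log K}&\le\Gamma(K)\le c'\log K\log\log K.
\end{align*}
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{chain} and \eqref{sey}.

For the first lower bound, apply Theorem~\ref{thcirc} with $s$ equal to a small constant times $\log K/\log\log K$, rounded down. The graph has at most $K$ vertices, and $\tau/\sav_p\ge(s-1)/2$.

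For the second, apply Theorem~\ref{thuni} with $m=20\lceil\log_2r\rceil$. Take $r$ to be the largest even integer below a small constant times $(\log K)^{1/3}/\log\log K$. The graph has at most $K$ vertices, and $\tau/\sav\ge(r-1)/4$.
\end{proof}

The proof of Theorem~\ref{thflag} uses only one property of $C$: an element of $C$ that vanishes on $N_G^+(v)$ also vanishes at $v$. So the same bounds hold for the size of additive storage codes on $G$ \cite{MMV}, and for linear guessing numbers \cite{GaR}. Counting dimensions instead of elements extends the proof to infinite fields. Thus, over any field, a matrix indexed by the vertices of $G_{r,m}$, with nonzero diagonal and with zeros at all other non-edges, has rank at least $(1-4/r)K$.

Theorem~\ref{thgap} determines the exponent of $\log K$ in fixed characteristic. When the field is free, it only places the exponent between $1/3$ and $1$. The argument takes linear combinations of codewords, so it gives no bound for nonlinear codes.

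\appendix[Proof of Lemma~\ref{lemop}]
Let $\mathbb{T}=\mathbb{R}/\Z$. For $\alpha\in\mathbb{T}^{m\times m}$, let $|\alpha|$ be the largest distance from an entry of $\alpha$ to zero in $\mathbb{T}$. Products of $\alpha$ with integer matrices are well defined. Put $\kappa=1+2mA$.

\begin{lemma}
\label{lemanti}
Let $a$ be uniform on $\{-A,\ldots,A\}^{m\times m}$. Let $\alpha_0,\alpha_1\in\mathbb{T}^{m\times m}$ and $\epsilon>0$. If $|\alpha_0|>\kappa\epsilon$, then
\begin{align*}
\Pr(|\alpha_0+\alpha_1a|\le\epsilon)\le\eta^2.
\end{align*}
The same bound holds for $\alpha_0+a\alpha_1$.
\end{lemma}
\begin{proof}
If $|\alpha_1|\le2\epsilon$, then $|\alpha_1a|\le2mA\epsilon$, and the event is impossible. Otherwise, some entry $(k,l)$ of $\alpha_1$ is at distance more than $2\epsilon$ from zero. Fix a column $j$, and condition on all entries of that column of $a$ except $a_{lj}$. Two consecutive values of $a_{lj}$ cannot both put entry $(k,j)$ of $\alpha_0+\alpha_1a$ within $\epsilon$ of zero. So this happens with probability at most $(A+1)/(2A+1)\le2/3$. The $m$ columns are independent, which gives the bound $(2/3)^m=\eta^2$. Transposing gives the last statement.
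\end{proof}

For any $u,u'\in\mathcal{U}$, we have
\begin{align*}
\rho(uu')-1=\rho(u)(\rho(u')-1)+(\rho(u)-1).
\end{align*}
By \eqref{drift}, $g$ is a product of $4(r-1)$ elements $e_i(I)$. It therefore suffices to prove, for each $i$, that
\begin{align}
\label{goal}
\|ZT\|\le4\eta,\quad\text{where }Z=\rho(e_i(I))-1.
\end{align}

\subsection*{Odd indices}
If $i$ is odd, then $T$ is $T_i$ times a contraction. The norm of $ZT_i$ is at most the $\ell^1$ distance between the distributions of $a_i$ and $a_i+I$. Hence
\begin{align*}
\|ZT\|\le\frac{2m}{2A+1}\le m2^{-m}\le\eta.
\end{align*}

\subsection*{Even indices}
Let $i$ be even. Since $r$ is even, both $T_{i-1}$ and $T_{i+1}$ are factors of $T_{\rm o}$. Put $Q=T_{i-1}T_{i+1}$. All other factors of $T_{\rm o}$ commute with $Z$, and $T_{\rm e}$ is $T_i$ times a contraction. Hence $\|ZT\|\le\|ZQT_i\|$. Moreover, $Q=\E\,\rho(u)$, where
\begin{align*}
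u=e_{i-1}(a)\,e_{i+1}(c),
\end{align*}
and $a,c$ are independent and uniform on $\{-A,\ldots,A\}^{m\times m}$.

Let $\mathcal{V}$ consist of the elements of $\mathcal{U}$ whose nonzero off-diagonal blocks lie in rows $i-1,i$ and columns $i+1,i+2$. It is a free abelian group of rank $4m^2$. Its characters are indexed by $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in(\mathbb{T}^{m\times m})^4$. The character $\xi$ sends $v\in\mathcal{V}$ to $\psi(y)$, where $\psi(y)=\exp(2\pi\sqrt{-1}\,y)$ and
\begin{align*}
y=\tr(&\xi_0v_{i,i+1}+\xi_1v_{i-1,i+1}\\
&-\xi_2v_{i,i+2}-\xi_3v_{i-1,i+2}).
\end{align*}
By the spectral theorem, every bounded Borel function of $\xi$ defines an operator on $\ell^2(\mathcal{U})$. Its norm is at most the supremum of the modulus of the function, and products of functions correspond to products of operators. In this correspondence, $Z$ is the function $\psi(\tr\,\xi_0)-1$.

Put $\delta=2^{-6m}$, and let $\Pi$ be the spectral projection onto $\{|\xi_0|\le\delta\}$. The operator $T_i$ corresponds to
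\begin{align*}
\prod_{k,l}\Big|\frac1B\sum_{j=0}^{B-1}\psi\big(j(\xi_0)_{kl}\big)\Big|^2.
\end{align*}
This is at most $(2B\delta)^{-2}$ when $|\xi_0|>\delta$. Therefore
\begin{align}
\label{high}
\|ZQ(1-\Pi)T_i\|\le2(2B\delta)^{-2}\le\eta.
\end{align}

It remains to bound $\|ZQ\Pi\|$. The conjugate $ue_i(b)u^{-1}$ belongs to $\mathcal{V}$. Its blocks in positions $(i,i+1)$, $(i-1,i+1)$, $(i,i+2)$ and $(i-1,i+2)$ are $b$, $ab$, $-bc$ and $-abc$, respectively. So the character $\xi$ sends it to $\psi(\tr(\omega b))$, where
\begin{align*}
\omega=\xi_0+\xi_1a+c(\xi_2+\xi_3a).
\end{align*}
The operator $\Pi$ is a joint spectral projection of the commuting unitaries $\rho(e_i(b))$. It follows that $\Pi_u=\rho(u)\Pi\rho(u)^{-1}$ is the spectral projection onto $\{|\omega|\le\delta\}$.

We have $Q\Pi=\E\,\Pi_u\rho(u)$. Hence, for unit vectors $f$ and $f'$,
\begin{align}
|\langle f',ZQ\Pi f\rangle|^2&\le\E\,\|\Pi_uZ^*f'\|^2\nonumber\\
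&\le\sup_\xi|\psi(\tr\,\xi_0)-1|^2\Pr_{a,c}(|\omega|\le\delta).\label{sup}
\end{align}
There are two cases for $\xi$.
\begin{itemize}
\item Suppose that $|\xi_0|\le\kappa^2\delta$. Since $\kappa\le3m2^m$ and $m\ge3$,
\begin{align*}
|\psi(\tr\,\xi_0)-1|\le2\pi m\kappa^2\delta\le57m^32^{-4m}\le3\eta.
\end{align*}
\item Suppose that $|\xi_0|>\kappa^2\delta$. By Lemma~\ref{lemanti} with $\epsilon=\kappa\delta$, we have $|\xi_0+\xi_1a|>\kappa\delta$ except with probability at most $\eta^2$. For each such $a$, apply Lemma~\ref{lemanti} to $c$ with $\epsilon=\delta$. It shows that $|\omega|\le\delta$ has conditional probability at most $\eta^2$. Thus $\Pr(|\omega|\le\delta)\le2\eta^2$, and the expression in \eqref{sup} is at most $8\eta^2$.
\end{itemize}
Hence $\|ZQ\Pi\|\le3\eta$. Together with \eqref{high}, this gives $\|ZQT_i\|\le4\eta$. This proves \eqref{goal} and Lemma~\ref{lemop}.

\end{document}
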